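# Censoring Displaces the Kernel Estimator of the Conditional Mode for Functional Ergodic Data at Small Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Kaplan–Meier weighted kernel estimator of a conditional mode, for a right-censored response and a covariate in a semi-metric space. The data are stationary ergodic and satisfy a concentration condition and a Markov-type condition. The censoring is i.i.d. and independent, with a Hölder distribution function $G<1$ on the search interval. The conditional density is positive and Hölder with a nondegenerate peak, and the kernels have compact support.

Let $\nu=nh_H\phi(h_K)$ be the order of the number of observations in one window, assumed not to vanish too quickly, and let $\ell=\log(1/h_H)$. Suppose that $G$ increases like $x^p$ to the right of the mode, with $0<p<2$. We prove that the estimator is weakly consistent if and only if $\nu/\ell\to\infty$, although complete data do not need this condition. If $\nu\asymp\ell^q$ with $1<q<4/p-1$ and the covariate bias is negligible, the error is equivalent in probability to an explicit positive multiple of $(\ell/\nu)^{1/(4-2p)}$. The rate stated by Akkal, Rabhi and Keddani (2021) is therefore attained for $p=1$ and fails for $p<1$. When $\nu/\ell$ has a finite positive limit, no fixed positive Hölder weight function gives consistency for all densities. A change of time scale does.

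**Keywords:** Censored data; Conditional mode; Ergodic processes; Erdős–Rényi law; Functional data; Lower bound

**MSC 2010 No.:** 62G20, 62N01, 62G07, 60F10

## 1. Introduction

Kernel estimation of the mode goes back to Parzen (1962). Its limit theory and bandwidth choice were developed by Eddy (1980), Romano (1988) and Grund and Hall (1995). For censored responses, Ould-Saïd and Cai (2005) and Khardani et al. (2010) weighted each uncensored observation by the inverse of a Kaplan–Meier estimator. Functional ergodic covariates were treated by Laib and Louani (2010) for regression and by Chaouch et al. (2014) for the mode. Ba et al. (2026) give recent consistency results under another form of dependence.

Akkal et al. (2021), referred to below as ARK, combined censoring with functional ergodic data. Put $\nu=nh_H\phi(h_K)$, where $h_H$ and $h_K$ are the bandwidths and $\phi$ is the small-ball function. Assuming $\nu/\log n\to\infty$, their Theorem 4.1 states that

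$$|\widehat\theta(z)-\theta(z)|=O_{a.s.}\big(h_K^{\alpha_1}+h_H^{\alpha_2}\big)+O_{a.s.}\big((\log n/\nu)^{1/2}\big).\tag{1}$$

Their argument, like that of Ferraty and Vieu (2006), bounds the *squared* error of the mode by the uniform error of the density. It thus yields only the square root of (1), with exponent $1/4$. Two questions remain. Does the mode need the bandwidth condition, or does only the density need it? And which exponent is correct?

We show that the censoring law decides both. The weights correct the mean of the density estimator, but they make its variance grow with time, and this pulls the maximizer to the right. Write $\ell=\log(1/h_H)$. Assume the hypotheses of Section 3, and let the censoring distribution increase like $x^p$ to the right of the mode, with $0<p<2$. We prove the following, in probability.

- The estimator is consistent if and only if $\nu/\ell\to\infty$. We identify its wrong limits when $\nu/\ell$ converges to a finite value (Theorem 4.1).
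- For $\nu\asymp\ell^q$ with $1<q<4/p-1$, and negligible covariate bias, its error has exact order $(\ell/\nu)^{1/(4-2p)}$, with an explicit constant (Theorem 4.2). Hence the exponent $1/2$ is attained under regular censoring, while no exponent above $1/4$ holds in general.
- When $\nu/\ell\to c\in(0,\infty)$, every fixed positive Hölder weight function fails for some density (Theorem 4.3).
- An unweighted estimator on a transformed time scale is consistent without the condition $\nu/\ell\to\infty$. Its error is of smaller order in the range of Theorem 4.2 just described (Theorem 4.4).

The closest earlier results concern the height of a kernel estimator for independent data. They descend from the law of Erdős and Rényi (1970): see Deheuvels and Mason (1992) for complete samples and Deheuvels and Einmahl (2000) for censored samples. The envelope used below is of that classical type. The preference of a maximum for points of large variance is also familiar for Gaussian processes (Piterbarg (1996)).

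A first-order law for the height, however, locates the maximizer only to within $o((\ell/\nu)^{1/4})$, which does not detect the displacement. We need a much finer approximation, and we obtain it without independence, mixing or a rate in the ergodic theorem. To our knowledge, the resulting necessary condition and exact error for the censored mode are new.

Section 2 describes the estimators and Section 3 lists the hypotheses. Section 4 contains the results and their proofs. Examples are given in Section 5.

Let $(Z_i,T_i)_{i\ge1}$ be a stationary ergodic sequence in $E\times[0,\infty)$, where $E$ carries a semi-metric $d$. Let $\varphi(\cdot|z')$ be the conditional density of $T_1$ given $Z_1=z'$. We fix $z\in E$ and $S=[a,b]\subset(0,\infty)$, and write

$$\varphi(t)=\varphi(t|z),\qquad \theta=\arg\max_{t\in S}\varphi(t).$$

## 2. The Model

The censoring times $C_i$ have distribution function $G$, and $\bar G=1-G$. We observe $Z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$ for $i\le n$. Let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$.

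Given kernels $K$ and $k$ (the latter is $H'$ in ARK), put $h=h_H$ and $\Delta_i=K(d(z,Z_i)/h_K)$. With the convention $0/0=0$, the estimator of ARK is

$$\widehat\theta\in\arg\max_{t\in S}\ \sum_{i=1}^n\frac{\delta_i\Delta_i}{\bar G_n(X_i)}\,k\Big(\frac{t-X_i}{h}\Big).\tag{2}$$

We have dropped the factor $(h\sum_i\Delta_i)^{-1}$, which does not affect the maximizer. We write $\widehat\theta_w$ for the estimator in which $1/\bar G_n$ is replaced by a fixed positive Hölder function $w$.

Our alternative changes the time scale instead of weighting. Set

$$s(t)=\int_0^t\bar G(u)\,du,\qquad s_n(t)=\int_0^t\bar G_n(u)\,du,$$

and define

$$\check\theta\in\arg\max_{t\in S}\ \sum_{i=1}^n\delta_i\Delta_i\,k\Big(\frac{s_n(t)-s_n(X_i)}{h}\Big).\tag{3}$$

An uncensored observation has sub-density $\varphi\bar G$, and $\varphi\bar G\,dt=\varphi\,ds$. On the scale $s$, therefore, no weight is needed. The map $s$ is related to the total time on test transform (Barlow et al. (1972)). Windows that widen with censoring also occur in the nearest neighbor estimator of Mielniczuk (1986).

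All results hold for any measurable choice of the maximizers.

## 3. Notations and Hypotheses

Let $I=\{i\le n:d(z,Z_i)\le h_K\}$. Let $\mathcal G_{i-1}$ be generated by $(Z_j,T_j)_{j<i}$ and $Z_i$. Fix a compact interval $S^+$ containing $S$ in its interior. The bandwidths are nonrandom, and we set

$$m=n\phi(h_K),\qquad \nu=mh,\qquad \ell=\log(1/h),\qquad Q=\ell+\nu+1/\nu,$$

$$\lambda_n=\log\big(1+\sqrt{\ell/\nu}\big),\qquad e_n=\frac{\log Q}{\lambda_n},\qquad r_n=\Big(\frac{\lambda_n\log Q}{\ell}\Big)^{1/2}.$$

The following hypotheses are in force throughout.

**(H0)** $h_K\to0$ and $m\to\infty$. There is a finite measure $\Pi$ on $[0,1]$, with moments $\pi_j$ and $\pi_1>0$, such that $m^{-1}\sum_{i\in I}f(\Delta_i)\to\int f\,d\Pi$ in probability for every continuous $f$.

**(H1)** $\varphi>0$ on $S^+$. For some $c_0,\alpha_1,\alpha_2>0$, all $t_1,t_2\in S^+$ and all $z_1,z_2$ near $z$,
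$$|\varphi(t_1|z_1)-\varphi(t_2|z_2)|\le c_0\big(d(z_1,z_2)^{\alpha_1}+|t_1-t_2|^{\alpha_2}\big).$$

**(H2)** The maximizer $\theta$ is unique and lies in $(a,b)$. The function $\varphi$ is twice continuously differentiable near $\theta$, and $\kappa=-\varphi''(\theta)>0$.

**(H3)** $0\le K\le1$ and $K$ vanishes outside $[0,1]$. The kernel $k$ is a Lipschitz probability density vanishing outside $[-1,1]$. We write $\bar k=\max k$.

**(H4)** Given $\mathcal G_{i-1}$, the variable $T_i$ has density $\varphi(\cdot|Z_i)$.

**(H5)** The $C_i$ are i.i.d. and independent of $(Z_i,T_i)_{i\ge1}$. The function $G$ is continuous, and on $S^+$ it is Hölder and smaller than $1$.

**(H6)** $h\to0$ and $\log^+(1/\nu)=o(\sqrt\ell)$.

Two further conditions are used only where stated.

**(A1)** For some $\rho>0$ and $0<p<2$, we have $G(\theta+x)-G(\theta)\sim\rho\,\bar G(\theta)\,x^p$ as $x\downarrow0$.

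**(A2)** $\log Q=o(\ell)$.

We denote by $\alpha\in(0,1]$ a common Hölder exponent of $\varphi(\cdot|z')$, $G$ and $w$. The covariate bias is measured by a sequence $\beta_n\to0$ such that, for $d(z,z')\le h_K$ and $t,t'\in S$,

$$\big|\varphi(t|z')-\varphi(t'|z')-\varphi(t)+\varphi(t')\big|\le\beta_n|t-t'|+\beta_n^2.\tag{4}$$

By (H1), one may always take $\beta_n=O(h_K^{\alpha_1/2})$. If $\partial_t\varphi(t|z')$ is also $\alpha_1$-Hölder in $z'$, uniformly in $t$, one may take $\beta_n=O(h_K^{\alpha_1})$. Finally, put

$$\psi(x)=\int\big(e^{xk(v)}-1\big)dv,\qquad \Psi(\lambda)=\int\psi(\lambda u)\,\Pi(du),\qquad \sigma^2=\frac{\pi_2}{\pi_1^2}\,\frac{\varphi(\theta)}{\bar G(\theta)}\int k^2 .$$

**Remark 3.1.**

The convergence in (H0) follows from the concentration hypothesis of ARK when $m\to\infty$, $K$ is continuous on $[0,1]$ and, in their notation, $f_1(z)M_1>0$. Indeed, for $0<u\le1$, the number of $i\le n$ with $d(z,Z_i)\le uh_K$ has compensator $m(f_1(z)\varsigma_0(u)+o(1))$. It differs from this compensator by a martingale of variance $O(m)$. Thus $\pi_j=f_1(z)M_j$, and $\sigma^2$ is their variance $\sigma^2(z,\theta)$.

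Hypothesis (H4) is their Markov-type condition, written for the whole conditional law. It allows covariates to depend on past responses. Hypothesis (H6) allows $\nu$ to tend to zero like any power of $1/\ell$. Condition (A1) holds with $p=1$ when the censoring hazard at $\theta$ equals $\rho>0$. Condition (A2) is automatic when $\nu$ is at most a power of $\ell$.

## 4. Main Results

We first approximate the highest values of an unweighted kernel sum. We then locate the maximizers (2) and (3).

### 4.1. The upper envelope of the kernel sum

Let $\mathcal H_{i-1}$ be generated by $\mathcal G_{i-1}$ and $C_1,\dots,C_{i-1}$. By (H4) and (H5),

$$\mathbb P(\delta_i=1,\ X_i\in dt\mid\mathcal H_{i-1})=g_i(t)\,dt,\qquad g_i(t)=\varphi(t|Z_i)\bar G(t).$$

For large $n$ and $i\in I$, the $g_i$ are bounded above, bounded away from zero and $\alpha$-Hölder on $S^+$, with nonrandom constants. This subsection uses no other property of the $g_i$. Define

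$$N(t)=\sum_{i\in I}\delta_i\Delta_i\,k\Big(\frac{t-X_i}{h}\Big),\qquad \Lambda(t,\lambda)=h\sum_{i\in I}g_i(t)\psi(\lambda\Delta_i),$$

$$V(t,y)=\inf_{\lambda>0}\frac{\Lambda(t,\lambda)+y}{\lambda},\qquad V(t)=V(t,\ell).$$

Primes on $\Lambda$ denote derivatives in $\lambda$.

**Proposition 4.1.**

Assume (H0)–(H6) and (A2).

(i) Uniformly in $t\in S$, $N(t)\le V(t)+O_P(e_n)$.

(ii) If $t_n\in J_n\subset S$ are nonrandom and $J_n$ is an interval of length $Q^{-1/\alpha}$, then $\sup_{J_n}N\ge V(t_n)-O_P(e_n)$.

**Proof:**

By (H0), the event $\Omega_n=\{|I|\le2\pi_0m,\ \sum_I\Delta_i\ge\pi_1m/2\}$ has probability tending to one. We shall use that $\lambda_n=O(\log Q)$ and $1/\lambda_n=O(Q^{1/2})$. In particular, $e_n$ is bounded away from zero. Under (A2), $h^\varepsilon Q^A\to0$ for all $\varepsilon,A>0$. The proof consists of three lemmas.

**Lemma 4.1.**

On $\Omega_n$, uniformly in $t\in S$ and $y\in[\ell/2,2\ell]$, the infimum defining $V(t,y)$ is attained at the unique root $\lambda$ of $\lambda\Lambda'-\Lambda=y$. Moreover,

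$$\lambda\asymp\lambda_n,\qquad V(t,y)=\Lambda'(t,\lambda)=O(Q),\qquad |V(t,y)-V(t)|=O(|y-\ell|/\lambda_n).$$

Multiplying $\Lambda$ by a factor $1+O(1/Q)$ changes $V$ by $O(1)$.

**Proof:**

We have $\Lambda=\sum_{j\ge1}\mu_j\lambda^j/j!$, where $\mu_j=h(\int k^j)\sum_Ig_i(t)\Delta_i^j$. Boundedness and Jensen's inequality give $c_1^j\nu\le\mu_j\le c_2^j\nu$ for positive constants $c_1,c_2$. The first-order condition is

$$y=\lambda\Lambda'-\Lambda=\sum_{j\ge2}(j-1)\mu_j\lambda^j/j!.\tag{5}$$

The right side increases from $0$ to $\infty$. It lies between $\nu\chi(c_1\lambda)$ and $\nu\chi(c_2\lambda)$, where $\chi(x)=(x-1)e^x+1$. Since $\chi^{-1}(u)\asymp\log(1+\sqrt u)$, we obtain $\lambda\asymp\lambda_n$.

Equation (5) also gives $V=\Lambda'$. The trial value $\lambda=1$ gives $V=O(Q)$, which implies the last assertion. Finally, $\partial_yV=1/\lambda$. ■

**Lemma 4.2.**

There is a constant $c_3$ such that, for nonrandom $t\in S$, $\lambda\in\mathbb R$ and $y>0$,

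$$\mathbb P\big(\lambda N(t)\ge\Lambda(t,\lambda)+c_3h^\alpha|\Lambda(t,\lambda)|+y\big)\le e^{-y}.\tag{6}$$

For each fixed $L$,

$$\max_{t\in S}\#\{i\in I:\delta_i=1,\ |X_i-t|\le Lh\}=O_P(\nu+\ell).\tag{7}$$

Neither bound needs (A2). Under (A2), part (i) of the proposition holds.

**Proof:**

For bounded adapted $\xi_i$, the variable $\exp\sum_i\{\xi_i-\mathbb E(e^{\xi_i}-1|\mathcal H_{i-1})\}$ has mean at most one. Let $\xi_i$ be the $i$th term of $\lambda N(t)$. Then

$$\mathbb E(e^{\xi_i}-1|\mathcal H_{i-1})=h\int\big(e^{\lambda\Delta_ik(v)}-1\big)g_i(t-hv)\,dv=(1+O(h^\alpha))\,hg_i(t)\psi(\lambda\Delta_i),$$

and Markov's inequality gives (6).

The same argument with indicators shows that the count in an interval of length $h$ exceeds $O(h|I|)+2\ell$ with probability at most $h^2$. A union bound over $O(1/h)$ intervals gives (7).

Now apply (6) with $y=\ell+3\log Q$. Let $t$ range over a grid of mesh $h/Q$, and $\lambda$ over a geometric grid of ratio $1+1/Q$ covering $[1/Q,Q]$. The total exceptional probability is $O(Q^{-1}\log Q)$.

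At each grid point $t$, choose the grid value of $\lambda$ just below the minimizer. Since $\Lambda/\lambda$ increases with $\lambda$, Lemma 4.1 yields

$$N(t)\le(1+O(1/Q))\,V(t,y)=V(t)+O(e_n).$$

Between neighboring grid points, $N$ changes by $O_P(1)$, by (7) and the Lipschitz property of $k$. The function $V$ changes by $O(1)$, by Lemma 4.1. ■

**Lemma 4.3.**

Part (ii) of the proposition holds.

**Proof:**

The weights may depend on earlier responses, so we cannot condition on them. We show instead that, after rounding, the lower bound holds simultaneously for all possible frequencies of the weights.

*Step 1: Rounding.* Round $\Delta_i$ down to a multiple $\tilde\Delta_i$ of $Q^{-2}$. Round $\inf_{J_n}g_i$ down to a multiple $\tilde g_i$ of $Q^{-1}$. Define $\tilde\Lambda(\lambda)=h\sum_I\tilde g_i\psi(\lambda\tilde\Delta_i)$, and let $\tilde V(y)$ be the corresponding infimum. The proof of Lemma 4.1 applies to these quantities.

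We have $\tilde g_i=(1+O(1/Q))g_i(t_n)$. Since $\psi'\le1+\bar k\psi$ and $\Lambda\ge c_1\nu\lambda$, rounding the weights changes $\Lambda$ by a relative amount $O((1+\lambda)Q^{-2})$. Both minimizers are $O(\log Q)$. Hence, on $\Omega_n$,

$$\tilde V(\ell)=V(t_n)+O(1).\tag{8}$$

*Step 2: Independent stacks.* Call $\tau=(\tilde\Delta_i,\tilde g_i)$ the type of $i\in I$. It is $\mathcal H_{i-1}$-measurable, and there are $O(Q^3)$ possible types.

If $\delta_i=1$ and $X_i\in J_n$, keep $X_i$ with probability $\tilde g_i/g_i(X_i)$, using independent randomization. Set $Y_i=X_i$ if the point is kept, and $Y_i=\infty$ in all other cases. Given the past, the law of $Y_i$ depends only on its type. This law $L_\tau$ has constant density $\tilde g_i$ on $J_n$ and its remaining mass at $\infty$.

After time $n$, append $n$ independent draws from each $L_\tau$. For $j\le n$, let $Y_{\tau,j}$ be the $j$th draw of type $\tau$. Take bounded functions $f_{\tau,j}$ with $\int f_{\tau,j}\,dL_\tau=1$. The product of the $f_{\tau,j}(Y_{\tau,j})$ over the draws made so far is a martingale, so the full product has mean one. Therefore the $Y_{\tau,j}$ are independent, with laws $L_\tau$. This is the stack representation used for bandits (Lattimore and Szepesvári (2020)).

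Since $\log m\le Q$, at most $\exp(O(Q^4))$ vectors $(n_\tau)$ of type counts can occur on $\Omega_n$. Fix one of them. Use the first $n_\tau$ draws of each type to form $\tilde\Lambda$, $\tilde V$ and

$$\tilde N(t)=\sum_i\tilde\Delta_i\,k\big((t-Y_i)/h\big).$$

This sum has independent terms. For the vector that actually occurs, $\tilde N\le N$.

*Step 3: One window.* Suppose $[t-h,t+h]\subset J_n$ and $y\in[\ell/2,\ell]$. Let $\lambda$ be the minimizer for $\tilde V(y)$. The moment generating function of the $i$th term is $1+a_i$, where $a_i=h\tilde g_i\psi(\lambda\tilde\Delta_i)\le hQ^{O(1)}$. Consequently,

$$\log\mathbb Ee^{\lambda\tilde N(t)}=\tilde\Lambda(\lambda)+o(1).$$

Tilt the law by $e^{\lambda\tilde N(t)}$. The terms remain independent and lie in $[0,\bar k]$. Their sum has mean $u=\sum_i(\partial_\lambda a_i)/(1+a_i)$, so $\tilde V(y)-o(1)\le u\le\tilde V(y)$. Its variance satisfies $v\le\bar ku=O(Q)$.

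If $\sqrt v\le5\bar k$, Chebyshev's inequality gives tilted probability at least $3/4$ to the event $\{|\tilde N(t)-u|\le10\bar k\}$. Otherwise, the Berry–Esseen error is at most $\bar k/\sqrt v$, and the same event has probability at least $(0.68\cdot5-2)\bar k/\sqrt v$.

Undo the tilt, using $\lambda\tilde V(y)-\tilde\Lambda(\lambda)=y$ and $\lambda=O(\log Q)$. We obtain

$$\mathbb P\big(\tilde N(t)\ge\tilde V(y)-10\bar k-1\big)\ge Q^{-c_4}e^{-y},\tag{9}$$

where $c_4$ depends neither on $y$ nor on the count vector.

*Step 4: Many windows.* The interval $J_n$ contains at least $Q^{-1/\alpha}/(3h)$ disjoint windows of length $2h$. The contributions of one draw to these windows are nonnegative, and at most one is nonzero. They are therefore negatively associated, because two increasing functions of disjoint coordinates that vanish at the origin are nonnegative and have product zero.

Negative association is preserved by independent unions and by increasing functions of disjoint coordinates. It also bounds a joint distribution function by the product of its marginals (Joag-Dev and Proschan (1983)). These facts apply to the values of $\tilde N$ at the centers of the windows.

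Take $y=\ell-(c_4+1/\alpha+5)\log Q$, which exceeds $\ell/2$ by (A2). The probability that the event in (9) fails in every window is at most $\exp(-Q^5/3)$. The sum of this bound over the $\exp(O(Q^4))$ count vectors tends to zero. Finally, $\tilde V(y)=V(t_n)-O(e_n)$ by (8) and Lemma 4.1. ■

Lemmas 4.2 and 4.3 prove Proposition 4.1. ■

### 4.2. Consistency and exact rate of convergence

For $0<c<\infty$, define

$$U_c(t)=\min_{\lambda>0}\frac1\lambda\Big\{c\,\varphi(t)\Psi(\lambda)+\frac1{\bar G(t)}\Big\}.$$

**Theorem 4.1.**

Under (H0)–(H6), the following limits hold in probability.

(i) If $\nu/\ell\to\infty$, then $\widehat\theta\to\theta$.

(ii) If $\nu/\ell\to c\in(0,\infty)$, the distance from $\widehat\theta$ to $\arg\max_SU_c$ tends to zero. Under (A1), this set is a compact subset of $(\theta,b]$.

(iii) If $\nu/\ell\to0$, then $G(\widehat\theta)\to G(b)$.

Consequently, under (A1), $\widehat\theta\to\theta$ in probability if and only if $\nu/\ell\to\infty$.

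**Proof:**

We need two lemmas. Let $N^\circ$ be the sum $N$ formed from the points $s(X_i)$. Their conditional sub-densities are $\varphi(s^{-1}(\cdot)|Z_i)$, so Section 4.1 applies to $N^\circ$ on $s(S)$.

**Lemma 4.4.**

Uniformly on $S$, the sums maximized by $\widehat\theta$, $\widehat\theta_w$ and $\check\theta$ equal $N(t)/\bar G(t)$, $w(t)N(t)$ and $N^\circ(s(t))$, respectively, up to an error

$$O_P\big((h^\alpha+n^{-1/2})(\nu+\ell)\big).$$

Under (A2), this error is $o_P(1)$.

**Proof:**

Choose $b'>b$ in the interior of $S^+$, and let $R(t)=\#\{i\le n:X_i\ge t\}$. By ergodicity, (H0), (H1) and (H5), $R(b')/n$ has a positive limit in probability.

Given all the $T_i$, $\bar G_n$ is the Kaplan–Meier estimator for i.i.d. variables under fixed censoring times. Until the risk set is empty, $\bar G_n/\bar G-1$ is then a martingale with predictable variation

$$\int_0^t\frac{\bar G_n(u-)^2}{\bar G(u)^3R(u)}\,dG(u)$$

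(Gill (1980)). At $b'$ this is $O_P(1/n)$. Lenglart's inequality gives $\sup_{[0,b']}|\bar G_n-\bar G|=O_P(n^{-1/2})$.

With probability tending to one, only points with $|X_i-t|\le Lh$, for a fixed $L$, contribute to any of the sums. Each replacement changes each such term by $O_P(h^\alpha+n^{-1/2})$, uniformly. Bound (7) gives the stated error. The last assertion follows from $1/n=O(1/m)=O(Qh)$. ■

Under (A2), Lemma 4.4 and Proposition 4.1 give, for any nonrandom $t_n\in S$,

$$w(\widehat\theta_w)V(\widehat\theta_w)\ge w(t_n)V(t_n)-O_P(e_n).\tag{10}$$

Here we used that $w$ varies by $O(1/Q)$ on $J_n$. The same inequality holds for $\widehat\theta$ with $w=1/\bar G$, and for $s(\check\theta)$ on the transformed scale with $w=1$.

**Lemma 4.5.**

Assume (A2), and let $t_n\in S$ be nonrandom. There are positive random variables $\eta_n=O_P(\lambda_n)$ such that

$$\varphi(\widehat\theta)+\frac{\eta_n}{\bar G(\widehat\theta)}\ \ge\ \varphi(t_n)+\frac{\eta_n}{\bar G(t_n)}-\beta_n|\widehat\theta-t_n|-\beta_n^2-\eta_n\,O_P\Big(\frac{\log Q}{\ell}\Big).\tag{11}$$

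In particular, the last term is $O_P(r_n^2)$. If $\nu/\ell\to0$, then $\eta_n\to\infty$ in probability. If $\nu/\ell\to\infty$ and $t_n\to\theta$, then

$$\eta_n=(1+o_P(1))\,\bar G(\theta)\,\sigma\sqrt{\ell/(2\nu)}.\tag{12}$$

**Proof:**

Work on $\Omega_n$. Let $\lambda$ be the minimizer for $V(t_n)$, and set $W=h\sum_I\psi(\lambda\Delta_i)$ and $\eta_n=\ell/W$. For every $t\in S$,

$$\frac{\lambda V(t)}{\bar G(t)}\le h\sum_{i\in I}\varphi(t|Z_i)\psi(\lambda\Delta_i)+\frac{\ell}{\bar G(t)},$$

with equality at $t_n$. Insert this in (10), note that $\lambda e_n=O(\log Q)$, apply (4) and divide by $W$. This gives (11).

Next, $W\asymp\Lambda(t_n,\lambda)$. The inequality $ue^u-(e^u-1)\le u(e^u-1)$ and (5) give $\ell\le\bar k\lambda\Lambda$. Hence $\eta_n=O(\lambda_n)$.

Suppose $\nu/\ell\to0$. For each fixed $j_0$, (5) gives

$$\Lambda\le\sum_{j\le j_0}\frac{\mu_j\lambda^j}{j!}+\frac{\ell}{j_0}=O(\nu\lambda_n^{j_0})+\frac\ell{j_0}=o(\ell)+\frac\ell{j_0}.$$

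Thus $\eta_n\to\infty$.

Suppose $\nu/\ell\to\infty$ and $t_n\to\theta$. Then $\lambda\to0$, and (5) gives $\lambda\sim\sqrt{2\ell/\mu_2}$. By (H0) and (H1), in probability,

$$\mu_2\sim\nu\pi_2\varphi(\theta)\bar G(\theta)\int k^2,\qquad W\sim\nu\pi_1\lambda .$$

These relations give (12). ■

We now prove the three parts of the theorem.

(i) Apply (6) with $y=4\ell$ and two fixed values $\pm\lambda$, on a grid of mesh $h^3$. Between grid points, $N$ changes by $O_P(mh^2)=o_P(\nu)$. Also,

$$\Lambda(t,\pm\lambda)/\nu\to\varphi(t)\bar G(t)\Psi(\pm\lambda)$$

uniformly in $t$, in probability, and $\Psi(\pm\lambda)=\pm\pi_1\lambda+O(\lambda^2)$. Letting $\lambda\downarrow0$ shows that $N/\nu\to\pi_1\varphi\bar G$ uniformly in probability. Lemma 4.4 and (H2) give consistency.

(ii) Condition (A2) holds, and the minimizers stay in a compact subset of $(0,\infty)$. On such a set, $\Lambda(t,\lambda)/\ell\to c\varphi(t)\bar G(t)\Psi(\lambda)$ uniformly in probability. Hence

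$$\sup_{t\in S}\big|V(t)/\ell-\bar G(t)U_c(t)\big|\to0\quad\text{in probability}.\tag{13}$$

Since $e_n=o(\ell)$ and $U_c$ is continuous, (10) proves the first assertion.

The expression defining $U_c$ is strictly increasing in $\varphi$ and in $1/\bar G$. So $U_c(t)<U_c(\theta)$ for $t<\theta$. For $t=\theta+x$, use the minimizer $\lambda_t$ at $t$ as a trial value at $\theta$:

$$\lambda_t\{U_c(t)-U_c(\theta)\}\ge c\Psi(\lambda_t)\{\varphi(t)-\varphi(\theta)\}+\frac1{\bar G(t)}-\frac1{\bar G(\theta)}.$$

Under (A1), the right side is $(\rho+o(1))x^p/\bar G(\theta)-O(x^2)$, which is positive for small $x>0$. Thus $\theta$ is not a maximizer either.

(iii) Condition (A2) follows from (H6). Take $t_n=b$ in (11) and divide by $\eta_n$. This gives $1/\bar G(\widehat\theta)\ge1/\bar G(b)-o_P(1)$, which proves the claim because $\widehat\theta\le b$.

Finally, if $\nu/\ell$ does not tend to infinity, then (ii) or (iii) applies along a subsequence. Under (A1) we have $G(b)>G(\theta)$, so either case excludes consistency. ■

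**Remark 4.1.**

The restriction $p<2$ is sharp. Suppose $G(\theta+x)-G(\theta)=O(x^2)$ for $x>0$, and let $\lambda$ be the minimizer for $U_c(\theta)$. Then

$$\lambda\{U_c(t)-U_c(\theta)\}\le c\Psi(\lambda)\{\varphi(t)-\varphi(\theta)\}+O((t-\theta)^2).$$

As $c\to\infty$, we have $\lambda\asymp c^{-1/2}$ and $c\Psi(\lambda)\to\infty$. By (H2), $\theta$ is then the unique maximizer of $U_c$ for all large finite $c$, and $\widehat\theta$ is consistent for those $c$.

**Theorem 4.2.**

Assume (H0)–(H6), (A1), (A2) and $\nu/\ell\to\infty$. Put

$$x_n=\left(\frac{p\,\rho\,\sigma}{\kappa}\sqrt{\frac{\ell}{2\nu}}\right)^{1/(2-p)}.$$

Then $\widehat\theta-\theta=O_P(x_n+\beta_n+r_n)$. If $\beta_n+r_n=o(x_n)$, then

$$\frac{\widehat\theta-\theta}{x_n}\longrightarrow1\quad\text{in probability}.\tag{14}$$

The condition $r_n=o(x_n)$ holds when $\nu\asymp\ell^q$ with $1<q<4/p-1$.

**Proof:**

Write $x=\widehat\theta-\theta$. By (H2) and compactness, $\varphi(\theta)-\varphi(t)\ge c_5(t-\theta)^2$ on $S$ for some $c_5>0$. Take $t_n=\theta$ in (11). Using (12), (A1) and the monotonicity of $G$, we obtain

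$$c_5x^2\le O_P(x_n^{2-p})\,|x|^p+\beta_n|x|+\beta_n^2+O_P(r_n^2).$$

Since $p<2$, the first assertion follows.

Now suppose $\beta_n+r_n=o(x_n)$. Then $u_n=x/x_n$ is bounded in probability. By (12) and the definition of $x_n$,

$$\frac{\eta_n\rho}{\bar G(\theta)}=(1+o_P(1))\frac{\kappa}{p}\,x_n^{2-p}.$$

Take $t_n=\theta+x_n$ in (11), subtract $\varphi(\theta)+\eta_n/\bar G(\theta)$ from both sides, and divide by $\kappa x_n^2$. Use (H2) and (A1), together with the monotonicity of $G$ when $u_n<0$. This gives

$$\frac{(u_n)_+^p}{p}-\frac{u_n^2}{2}\ \ge\ \frac1p-\frac12-o_P(1).$$

The function $u\mapsto u_+^p/p-u^2/2$ has its unique maximum at $u=1$. Hence $u_n\to1$.

For $\nu\asymp\ell^q$ with $q>1$, we have $\lambda_n\asymp x_n^{2-p}$, and so

$$\frac{r_n^2}{x_n^2}\asymp\frac{\log\ell}{\ell\,x_n^{p}}\asymp\ell^{\,p(q-1)/(4-2p)-1}\log\ell .$$

This tends to zero when $q<4/p-1$. ■

### 4.3. Reweighting and change of time scale

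One might try to cancel the displacement by giving less weight to late observations. The next theorem shows that no fixed Hölder weight achieves this at the critical bandwidth.

**Theorem 4.3.**

Fix the covariate process, kernels, bandwidths and censoring law so that (H0), (H3), (H5) and (H6) hold. Suppose that $\nu/\ell\to c\in(0,\infty)$ and that $G$ is not constant on $S$. Let $w$ be any fixed positive Hölder function on $S^+$, possibly depending on $G$ and $c$. Then there are responses satisfying (H1), (H2) and (H4), and an $\varepsilon>0$, such that

$$\mathbb P(|\widehat\theta_w-\theta|>\varepsilon)\to1.$$

**Proof:**

By (10) and (13), $\widehat\theta_w$ approaches the compact set of maximizers of $w\bar GU_c$. It suffices to find a density whose mode lies outside this set.

Choose $t_1<t_2$ in $(a,b)$ with $G(t_1)<G(t_2)$. For $y>0$, set

$$F_j(y)=\min_{\lambda>0}\lambda^{-1}\{cy\Psi(\lambda)+1/\bar G(t_j)\},\qquad j=1,2.$$

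We have $F_2(y)>F_1(y)$ for every $y$. On the other hand, $F_j(y)/y\to c\pi_1$ as $y\to\infty$. Thus $F_2/F_1$ is not constant, and for some $y$ the two numbers $w(t_j)\bar G(t_j)F_j(y)$ differ.

Take a smooth density, positive on $S^+$, with a unique nondegenerate maximum of height $y$ at the point giving the smaller number. Give it height slightly below $y$ at the other point. Such a density exists because both peaks can be made narrow. By continuity of the $F_j$, its mode does not maximize $w\bar GU_c$. Let the $T_i$ be i.i.d. with this density, independent of the covariates. ■

**Theorem 4.4.**

Under (H0)–(H6), $\check\theta\to\theta$ in probability. If (A2) also holds, then

$$\check\theta-\theta=O_P(\beta_n+r_n).$$

In particular, under the conditions of (14), $(\check\theta-\theta)/(\widehat\theta-\theta)\to0$ in probability.

**Proof:**

Assume (A2), and repeat the proof of (11) for $N^\circ$ at the point $s(\theta)$. The sub-density at $s(t)$ is now $\varphi(t|Z_i)$ and the weight is one. The two terms $\eta_n/\bar G$ are therefore replaced by equal terms, which cancel. We are left with

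$$c_5(\check\theta-\theta)^2\le\varphi(\theta)-\varphi(\check\theta)\le\beta_n|\check\theta-\theta|+\beta_n^2+O_P(r_n^2).$$

This gives the rate.

For consistency, it suffices to consider subsequences along which $\nu/\ell$ converges in $[0,\infty]$. If the limit is infinite, the proof of Theorem 4.1(i) applies to $N^\circ$. If it is finite, (H6) gives $\log Q=o(\sqrt\ell)$. Then (A2) holds and $r_n=O(\log Q/\sqrt\ell)\to0$. ■

When no censoring is possible before the right end of $S^+$, the sums in (2) and (3) coincide with probability tending to one. So the complete-data estimator is consistent throughout the range (H6). The necessity of $\nu/\ell\to\infty$ in Theorem 4.1 comes from correcting the censoring by weights.

## 5. Examples

### 5.1. Sharpness of the exponents

Let the $Z_i$ be i.i.d. uniform on $[-1,1]$, with $z=0$ and $\phi(u)=u$. Let the $T_i$ be i.i.d. and independent of the covariates, with density $t^2e^{-t}/2$. Take $S=[1,4]$, so that $\theta=2$ and $\beta_n=0$. Use $K(u)=1-u/2$ on $[0,1]$, the Epanechnikov kernel $k$, and

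$$h_H=n^{-1/2},\qquad h_K=n^{-1/2}\log^2n.$$

Let $G$ satisfy (H5) and (A1) with $0<p\le1$. Hypotheses (H0)–(H8) of ARK then hold, up to the immaterial normalization of $K$. We have $\nu=\log^2n$, and the first term of (1) is polynomially small. By Theorem 4.2,

$$(\widehat\theta-\theta)\big/(\log n/\nu)^{1/(4-2p)}$$

converges in probability to a positive constant. This has three consequences.

- For $p=1$, the second term of (1) cannot be replaced by anything of smaller order.
- For $p<1$, statement (1) is false. ARK require $G$ to have a bounded derivative for their normal limits, but not for their Theorem 4.1.
- Letting $p\downarrow0$ shows that no exponent above $1/4$ is valid under the hypotheses of that theorem.

### 5.2. Brownian covariates

In infinite dimension, $\nu$ of logarithmic order arises from balancing the terms of (1). Let the $Z_i$ be independent Brownian motions on $[0,1]$, with the uniform distance and $z=0$. The small-ball probability satisfies $-\log\phi(u)\sim\pi^2/(8u^2)$.

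Let $T_i=\|Z_i\|_\infty+\xi_i$, where the $\xi_i$ are i.i.d. with density $t^2e^{-t}/2$ and independent of the covariates. Let the $C_i$ be standard exponential. Take $S=[1,4]$, $K=\mathbf 1_{[0,1]}$ and the Epanechnikov kernel $k$. Then

$$\theta=2,\qquad \kappa=e^{-2},\qquad p=\rho=1,\qquad \sigma^2=6/5.$$

Set $h_H=n^{-1/5}$ and choose $h_K$ so that $\nu=\ell^q$. The bandwidths $h_K$ for different real $q$ are asymptotically equivalent and of order $\ell^{-1/2}$, and we may take $\beta_n=O(\ell^{-1/2})$. The two terms of (1) balance at $q=2$. Table 1 follows from Theorems 4.1, 4.2 and 4.4.

**Table 1.** Behavior in probability of the two estimators, with $\ell=\frac15\log n$

| Range of $q$ | Weighted estimator $\widehat\theta$ | Error $\check\theta-2$ |
|---|---|---|
| $q<1$ | converges to $4$ | $O_P(\ell^{-1/2}\log\ell)$ |
| $q=1$ | stays above $2+\varepsilon$ for some $\varepsilon>0$ | $O_P(\ell^{-1/2}\sqrt{\log\ell})$ |
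| $1<q<2$ | $\widehat\theta-2\sim e^2\sqrt{3/5}\;\ell^{-(q-1)/2}$ | $O_P(\ell^{-1/2})$ |
| $q\ge2$ | $\widehat\theta-2=O_P(\ell^{-1/2})$ | $O_P(\ell^{-1/2})$ |

A vanishing relative change in the balanced bandwidth $h_K$ can thus make $\widehat\theta$ inconsistent. The same change increases the bound for $\check\theta$ by at most a factor of order $\log\log n$.

## 6. Conclusion

Under our hypotheses, when censoring is active at the mode in the sense of (A1), the condition $nh_H\phi(h_K)/\log(1/h_H)\to\infty$ is necessary and sufficient for weak consistency of the Kaplan–Meier weighted estimator. In a logarithmic range above this threshold, and for negligible covariate bias, the leading error is a deterministic shift toward later times. The shift attains the rate stated by ARK under regular censoring, and it shows that the exponent $1/4$ is the best one valid in general. The change of time scale (3) removes both the threshold and the shift.

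These lower bounds concern weighted kernel estimators and are not minimax bounds. Our limits hold in probability, which is enough to exclude better almost sure rates. We have not proved almost sure versions of the limits themselves.

## REFERENCES

Akkal, F., Rabhi, A. and Keddani, L. (2021). Some asymptotic properties of conditional density function for functional data under random censorship, Applications and Applied Mathematics, Vol. 16, No. 1, pp. 12–42.

Ba, P., Feng, Z., Shi, J. and Lyu, Y. (2026). Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications, arXiv:2610.36496.

Barlow, R.E., Bartholomew, D.J., Bremner, J.M. and Brunk, H.D. (1972). *Statistical Inference under Order Restrictions*, New York: Wiley.

Chaouch, M., Laib, N. and Louani, D. (2014). Rate of uniform consistency for a class of mode regression on functional stationary ergodic data. Application to electricity consumption, arXiv:1407.1991.

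Deheuvels, P. and Einmahl, J.H.J. (2000). Functional limit laws for the increments of Kaplan–Meier product-limit processes and applications, Ann. Probab., Vol. 28, pp. 1301–1335.

Deheuvels, P. and Mason, D.M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes, Ann. Probab., Vol. 20, pp. 1248–1287.

Eddy, W.F. (1980). Optimum kernel estimators of the mode, Ann. Statist., Vol. 8, pp. 870–882.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers, J. Analyse Math., Vol. 23, pp. 103–111.

Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*, New York: Springer.

Gill, R.D. (1980). *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124, Amsterdam: Mathematisch Centrum.

Grund, B. and Hall, P. (1995). On the minimisation of $L^p$ error in mode estimation, Ann. Statist., Vol. 23, pp. 2264–2284.

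Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications, Ann. Statist., Vol. 11, pp. 286–295.

Khardani, S., Lemdani, M. and Ould-Saïd, E. (2010). Some asymptotic properties for a smooth kernel estimator of the conditional mode under random censorship, J. Korean Statist. Soc., Vol. 39, pp. 455–469.

Laib, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties, J. Multivariate Anal., Vol. 101, pp. 2266–2281.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*, Cambridge: Cambridge University Press.

Mielniczuk, J. (1986). Some asymptotic properties of kernel estimators of a density function in case of censored data, Ann. Statist., Vol. 14, pp. 766–773.

Ould-Saïd, E. and Cai, Z. (2005). Strong uniform consistency of nonparametric estimation of the censored conditional mode function, J. Nonparametr. Stat., Vol. 17, pp. 797–806.

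Parzen, E. (1962). On estimation of a probability density function and mode, Ann. Math. Statist., Vol. 33, pp. 1065–1076.

Piterbarg, V.I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Providence: American Mathematical Society.

Romano, J.P. (1988). On weak convergence and optimality of kernel density estimates of the mode, Ann. Statist., Vol. 16, pp. 629–647.
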